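# A Sine Law for the Worst-Case Model Robustness of Data Valuation at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The training-free method DAVINZ values data through the *neural tangent kernel* (NTK) complexity $y^\top\Theta^{-1}y$ of each coalition of contributors. Its robustness guarantee concerns a single coalition score, whereas contributors are paid by averaged differences of many scores. We determine how far the values of $K$ contributors can move when the residual labels stay fixed and the positive definite kernel matrix changes by a factor of at most $e^\epsilon$, $\epsilon\le1$, in the Loewner order. The worst-case total variation change in the Shapley shares of the complexity is
$$\sin\Big(\min\Big\{\frac{\epsilon\ln K}{2\pi},\frac\pi2\Big\}\Big)\pm O(\epsilon).$$
No linear, efficient rule that pays nothing to null contributors does better. For the DAVINZ score itself, with its trade-off weight and discrepancy term fixed, we measure the worst-case $\ell_1$ change relative to the largest in-domain term. It has order $\min\{\epsilon\ln^2K,\ln K\}$ for the Shapley value, $\epsilon\sqrt K$ for the Banzhaf value, and $\epsilon K$ for leave-one-out. The lower bounds hold for ill-conditioned matrices with one point per contributor. With large high-dimensional datasets, they also hold for infinitely wide ReLU networks whose smallest NTK eigenvalue is bounded below.

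## 1. Introduction

A data market must fix a model before it can value data. Contributors will only trust the outcome if a slightly different model would have paid them about the same. Wu et al. (2022) call this *robustness to model* and list it among the properties of their method DAVINZ. DAVINZ scores each coalition by an NTK generalization bound and turns the scores into values with the Shapley, Banzhaf or *leave-one-out* (LOO) rule. Their Proposition 3 shows that models with similar NTK matrices give a dataset similar scores, and they infer that the valuation is robust.

This inference can lose a great deal. Each value is an average of differences of scores, and the errors of $K$ contributors add up. For general monotone scores, a relative error of $\epsilon$ in every score can move half of the total Shapley payment as soon as $\epsilon\sqrt K\to\infty$ (Sec. 3.2). Any better guarantee has to use the algebraic form of the score.

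We find the best such guarantee for relative perturbations of the kernel matrix with fixed residual labels. In the worst case, the Shapley shares of the NTK complexity behave like the squared coordinates of a unit vector rotated through the angle $\epsilon\ln K/(2\pi)$ (Sec. 4.1). The upper bound holds for all dataset sizes and all positive definite matrices. A construction matches it, including the constant $1/(2\pi)$, so no Lipschitz guarantee independent of $K$ is possible.

We then determine the order of the worst-case change in the DAVINZ values under each of the three rules (Sec. 4.2). The dependence on $K$ is polylogarithmic for Shapley and polynomial for the other two. Finally, we treat normalized Banzhaf and LOO values, realize the examples with ReLU networks, and bound the effect of changing the labels (Sec. 5).

## 2. Related Work

**Robustness of valuation rules.** Wang & Jia (2023) show that the Banzhaf value has the largest safety margin among semivalues, meaning that its rankings tolerate the most noise in the scores. Lin et al. (2023) bound the sensitivity of removal-based attributions by treating the scores and the aggregation rule separately. We measure the total value that moves, and our score errors all come from one kernel perturbation. In this setting Shapley is far more stable than Banzhaf for large $K$. Closest in spirit is the work of Kumabe & Yoshida (2024). They show that the $\ell_1$ Lipschitz constant of the Shapley value is $2$ for spanning tree games and $\Omega(\log K)$ for matching games.

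**Kernel-based valuation.** The complexity $y^\top\Theta^{-1}y$ appears in the generalization bound of Arora et al. (2019). Besides Wu et al. (2022), the closest perturbation result is due to Shin et al. (2026). For the validation loss of kernel ridge regression, with a ridge proportional to the coalition size, they bound the change in each Shapley value by a ridge-dependent constant times $K^{-1}(1+\log K)\|\Theta-\Theta'\|_2$. Their utility differs from ours, so neither result implies the other. Our bounds need no ridge and have matching lower bounds. They also apply to the Shapley decomposition of $R^2$ in linear regression (Grömping, 2007), which uses the same quadratic form. We know of no earlier sharp modulus of continuity in either setting.

**Triangular truncation.** For one fixed order of the contributors, the marginal complexities come from a Cholesky factorization. Its sensitivity is known to be logarithmic (Drmač et al., 1994; Edelman & Mascarenhas, 1995), because triangular truncation has logarithmic norm (Kwapień & Pełczyński, 1970; Mathias, 1993). We borrow the classical dyadic and Fourier proofs of this fact (see Bhatia, 2000, for the latter). Oswald & Zhou (2017) show that random reordering removes the corresponding logarithm from bounds for Gauss–Seidel iterations. For the Shapley value, we show that random ordering removes asymptotically half of it.

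Our construction combines two known devices: the flat limit of kernel matrices (Barthelmé & Usevich, 2021) and the triangular factor of a Toeplitz matrix whose symbol has a jump (Böttcher & Silbermann, 1999).

## 3. Backgrounds and Notations

Unless stated otherwise, $K\ge2$, $0<\epsilon\le1$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are universal.

### 3.1. Data Valuation

The contributors $[K]=\{1,\dots,K\}$ own disjoint nonempty datasets. A coalition $C\subseteq[K]$ owns their union $S_C$, of size $m_C$. A *game* is a real function $u$ on coalitions. Each of the three rules gives contributor $i$ the mean of $u(C\cup\{i\})-u(C)$, for a different choice of $C$:

- For the Shapley value $\phi_i(u)$, $C$ is the set of predecessors of $i$ in a uniformly random order.
- For the Banzhaf value, $C$ is a uniformly random subset of $[K]\setminus\{i\}$.
- For LOO, $C=[K]\setminus\{i\}$.

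For a vector $p\in\mathbb R^K$ we write $p(I)=\sum_{i\in I}p_i$, and we put $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

### 3.2. Neural Tangent Kernel Scores

Let $\Theta\succ0$ be the NTK matrix of all the data, possibly including a ridge. Let $y\neq0$ be the vector of *residual labels*, that is, labels minus initial network outputs. Their restrictions to $S_C$ are $\Theta_C$ and $y_C$. Define
$$v(C)=y_C^\top\Theta_C^{-1}y_C,\qquad g(C)=\sqrt{v(C)/m_C},\qquad v(\emptyset)=g(\emptyset)=0.$$
The DAVINZ score is
$$\nu(C)=-\kappa\,g(C)-d_{\mathcal H}(T,S_C).$$
Here $\kappa>0$ is a trade-off weight, and $d_{\mathcal H}$ is a model-independent discrepancy from the validation set $T$. We give $\nu(\emptyset)$ any model-independent value. The game $v$ is nondecreasing, so the *Shapley shares* $p=\phi(v)/v([K])$ form a probability vector.

**Definition 1 (Close Models).** *Two matrices $\Theta,\Theta'\succ0$ are $\epsilon$-close if $e^{-\epsilon}\Theta\preceq\Theta'\preceq e^\epsilon\Theta$. An $\epsilon$-instance consists of two such matrices, a vector $y\neq0$, and a partition of the points among $K$ contributors.*

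Primes mark quantities computed from $\Theta'$. Proposition 3 of Wu et al. (2022) assumes that $\|\Theta-\Theta'\|_2\le\delta$ and that both smallest eigenvalues exceed $\lambda$. Such matrices are $(\delta/\lambda)$-close.

Closeness passes to principal submatrices and to inverses, so
$$e^{-\epsilon}v(C)\le v'(C)\le e^\epsilon v(C)\quad\text{for all }C.\tag{1}$$

Property (1) alone is weak. Let $J$ contain half of the contributors, let $u(C)=|C|$, and let $u'(C)$ be the median of $e^{-\epsilon}|C|$, $2|C\cap J|$ and $e^\epsilon|C|$. Both games are monotone, satisfy (1), and have marginal contributions at most $3$. By Chebyshev's inequality, a random coalition of size $t$ has $u'(C)=2|C\cap J|$ except with probability $O(1/(\epsilon^2t))$. So if $\epsilon\sqrt K\to\infty$, the Shapley share of the contributors outside $J$ falls from $1/2$ to $o(1)$.

## 4. Sharp Robustness to the Model

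### 4.1. The Sine Law for Shapley Shares

Let $\omega_K(\epsilon)$ be the supremum of $\mathrm{TV}(p,p')$ over all $\epsilon$-instances, and put
$$s_K(\epsilon)=\sin\Big(\min\Big\{\frac{\epsilon\ln K}{2\pi},\frac\pi2\Big\}\Big).$$

**Theorem 1 (Sine Law).** *In every $\epsilon$-instance, every nonempty $I\subseteq[K]$ satisfies $|p(I)-p'(I)|\le s_{|I|}(\epsilon)+3\epsilon$. Moreover,*
$$s_K(\epsilon)-O(\epsilon)\le\omega_K(\epsilon)\le s_K(\epsilon)+3\epsilon.$$
*The lower bound holds even when each contributor owns one point.*

Appendices A.1 and A.2 prove the two bounds. For up to $10^8$ contributors, at most a $6\epsilon$ fraction of the total changes hands. As $K\to\infty$, however, a perturbation of size $\pi^2/\ln K$ can move almost everything, and no smaller constant in place of $\pi^2$ suffices.

The constant arises as follows. A perturbation of size $\epsilon$ can rotate value between two interleaved sequences of $N$ features by the angle $(\epsilon/\pi)\ln N$. In a random order, two teams of contributors keep pace with each other only up to about $\sqrt K$ arrivals. This limits $N$ to about $\sqrt K$.

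Changing the rule does not help if the usual axioms are kept. Consider rules $\psi$ on games with $u(\emptyset)=0$. Call $\psi$ *admissible* if it is linear, satisfies $\sum_i\psi_i(u)=u([K])$, and gives $0$ to any contributor whose marginal contributions all vanish.

**Corollary 1 (Optimality of Shapley).** *For every admissible $\psi$, the supremum of $\mathrm{TV}\big(\psi(v)/v([K]),\,\psi(v')/v'([K])\big)$ over $\epsilon$-instances is at least $\omega_K(\epsilon)$.*

Indeed, averaging $\psi$ over all relabelings of the contributors gives a symmetric admissible rule, which must be $\phi$ (Shapley, 1953). The class of $\epsilon$-instances is closed under relabeling, so the triangle inequality gives the claim.

### 4.2. The DAVINZ Values

The DAVINZ score takes a square root and divides by the size of the coalition's dataset. Its model-dependent part has scale $\kappa G$, where $G=\max_Cg(C)$. For a rule $\psi$, with the same $\kappa$ for both models, define
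$$\Gamma^\psi_K(\epsilon)=\sup_{\epsilon\text{-instances}}\frac{\|\psi(\nu)-\psi(\nu')\|_1}{\kappa G}.$$

**Theorem 2 (Robustness of DAVINZ Values).**
$$\Gamma_K^{\rm Shapley}(\epsilon)\asymp\min\{\epsilon\ln^2K,\ \ln K\},\qquad\Gamma_K^{\rm Banzhaf}(\epsilon)\asymp\epsilon\sqrt K,\qquad\Gamma_K^{\rm LOO}(\epsilon)\asymp\epsilon K.$$
*All three lower bounds hold with one point per contributor.*

Appendix A.3 contains the proof. The Shapley value gains a second logarithm because dividing by $m_C$ lets every dyadic range of coalition sizes contribute separately. The Banzhaf and LOO upper bounds follow from (1) alone, so in the worst case these rules gain nothing from the form of the score.

## 5. Properties of the Worst Case

### 5.1. Normalized Banzhaf and LOO Values

Banzhaf and LOO values need not sum to $v([K])$, so one may try dividing them by their sum. This does not restore robustness.

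**Proposition 1 (Instability of Other Shares).** *Let $K\ge6$. Consider $\epsilon$-instances with one point per contributor in which the values of $v$ and of $v'$ have positive sums. The supremum of the total variation distance between the normalized values is $1$ for LOO, and at least $1-O(\epsilon^{-2}e^{-\Omega(K)})$ for Banzhaf.*

The proof is given in Appendix A.4. At $\epsilon=1/K$, for example, almost all of the Banzhaf or LOO share can move, while the Shapley shares move by $O(\ln K/K)$.

### 5.2. Realization by ReLU Networks

Our one-point examples are nearly singular, whereas Wu et al. (2022) assume a lower bound on the smallest eigenvalue. Under Definition 1, this assumption does not improve the worst case when datasets may be large.

**Proposition 2 (ReLU Realization).** *Fix a bias-free fully connected ReLU network of any depth at least two. Normalize its infinite-width NTK to have diagonal $1$ on unit inputs. For every $\epsilon$-instance there is a sequence of datasets, of growing size and dimension, with the following properties.*

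1. *The contributors' dataset sizes are multiplied by a common factor, and the input norms tend to $1$.*
2. *The first model is the network. The second is the same network after rescaling the input coordinates by factors in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Both use the same residual labels.*
3. *The two NTK matrices are $(\epsilon+o(1))$-close. Their eigenvalues exceed a positive constant that depends only on the depth.*
4. *After a common rescaling, the two complexity games converge to $v$ and $v'$.*

See Appendix A.5 for the proof. Applying the proposition with a slightly smaller $\epsilon$ transfers all of our lower bounds to ReLU networks that differ only in how their inputs are scaled.

### 5.3. Changes in the Labels

A new model may also change the initial outputs, and hence $y$. The effect on the Shapley shares does not grow with $K$.

**Proposition 3 (Stability to Labels).** *Fix $\Theta$. If $y$ and $\tilde y$ make an angle $\vartheta$ in the inner product defined by $\Theta^{-1}$, their Shapley shares differ by at most $\sin\vartheta$ in total variation.*

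Appendix A.6 gives the proof. When both $\Theta$ and $y$ change, this bound adds to that of Theorem 1.

## 6. Conclusion & Discussion

For relative kernel perturbations with fixed residual labels, we have determined the worst-case movement of the Shapley shares of the NTK complexity up to $O(\epsilon)$. We have also determined that of the DAVINZ values up to constant factors. Robustness of the score passes to the Shapley values with a polylogarithmic loss that cannot be avoided, and to the Banzhaf and LOO values with a polynomial loss.

These are worst-case results, and we make no claim about typical datasets. Our examples have unbounded condition number, including those of Proposition 2. The sharp rates under a bounded condition number, or under the stronger additive hypothesis of Wu et al. (2022), are not settled here.

## A. Proofs

We write $\mathrm i$ for the imaginary unit.

### A.1. Proof of Theorem 1: Upper Bound

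Let $B=\epsilon^{-1}\log(\Theta^{-1/2}\Theta'\Theta^{-1/2})$. It is symmetric and $\|B\|_2\le1$. We join the two kernels by the path
$$\Theta(\tau)=\Phi\Phi^\top,\qquad\Phi=\Theta^{1/2}e^{\tau B/2},\qquad0\le\tau\le\epsilon.$$
In this subsection all quantities are evaluated at $\Theta(\tau)$, and dots denote derivatives in $\tau$.

Put $w=\Phi^{-1}y$, and let $\Phi_C$ consist of the rows owned by $C$. Then $w_C=\Phi_C^\top\Theta_C^{-1}y_C$ is the orthogonal projection of $w$ onto the row space of $\Phi_C$. Since $\dot\Theta=\Phi B\Phi^\top$,
$$v(C)=\|w_C\|^2,\qquad\dot v(C)=-\langle w_C,Bw_C\rangle.\tag{2}$$
Write $V=v([K])=\|w\|^2$.

Give the contributors distinct arrival times $t_1,\dots,t_K$. Let $C_i=\{j:t_j<t_i\}$ and $d_i=w_{C_i\cup\{i\}}-w_{C_i}$. The row spaces are nested along the order. Hence the $d_i$ are orthogonal, they sum to $w$, and $\|d_i\|^2$ is the marginal contribution of $i$ to $v$. With $M_{jk}=\langle d_j,Bd_k\rangle$ and $\operatorname{sgn}0=0$, (2) gives
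$$\dot v(C_i\cup\{i\})-\dot v(C_i)=-\sum_k\big(1+\operatorname{sgn}(t_i-t_k)\big)M_{ik}.\tag{3}$$

**Lemma A.1.** *For nonempty $I$, the share $q=p(I)$ satisfies*
$$|\dot q|\le\frac{\ln|I|}\pi\sqrt{q(1-q)}+3.$$

*Proof.* Draw the $t_i$ independently with density $\frac2\pi\cos^2t$ on $(-\frac\pi2,\frac\pi2)$. The resulting order is uniform. Write $d_I=\sum_{i\in I}d_i$, and sum (3) over $i\in I$. The sign terms with both indices in $I$ cancel. Using $\dot V=-\langle w,Bw\rangle$, we obtain
$$-V\dot q=\mathbb E\langle d_I-qw,Bw\rangle+\mathbb E\sum_{i\in I,\,k\notin I}\operatorname{sgn}(t_i-t_k)M_{ik}.\tag{4}$$
Since $d_I-qw=(1-q)d_I-q\,d_{I^c}$ has norm at most $\|w\|$, the first term is at most $V$ in absolute value.

On $(-\pi,\pi)$ we have $\operatorname{sgn}x=\frac4\pi\sum_{n\text{ odd}}\frac{\sin nx}n$, with uniformly bounded partial sums. So the second term of (4) equals
$$\frac4\pi\sum_{n\text{ odd}}\frac{\mathbb EF_n}n,\qquad F_n=\sum_{i\in I,\,k\notin I}\sin\big(n(t_i-t_k)\big)M_{ik}.$$
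We bound $\mathbb EF_n$ in two ways.

*Low frequencies.* For $J\subseteq[K]$, let $u_J=\sum_{j\in J}e^{\mathrm int_j}d_j$. Orthogonality gives $\|u_J\|=\|d_J\|$, and $F_n=\operatorname{Im}(u_{I^c}^*Bu_I)$. By Cauchy–Schwarz,
$$|\mathbb EF_n|\le\mathbb E\big[\|d_I\|\,\|d_{I^c}\|\big]\le V\sqrt{q(1-q)}.\tag{5}$$

*High frequencies.* Let
$$R_n=u_{[K]}^*Bu_{[K]}=\sum_{j,k}\cos\big(n(t_j-t_k)\big)M_{jk},$$
so that $|R_n|\le V$. The vectors $d_j$ can jump when two arrival times cross. Nevertheless $R_n$ extends continuously across ties, because
$$u_{[K]}=e^{\mathrm in\pi/2}w-\mathrm in\int_{-\pi/2}^{\pi/2}e^{\mathrm ins}\,w_{\{j:\,t_j\le s\}}\,ds.$$
Away from ties $M$ is locally constant, so $\sum_{i\in I}\partial_{t_i}R_n=-2nF_n$.

Since $R_n$ is continuous and piecewise smooth in $t_i$, and the density vanishes at both endpoints, integration by parts gives $\mathbb E\,\partial_{t_i}R_n=2\,\mathbb E[R_n\tan t_i]$. The variables $\tan t_i$ are independent with mean $0$ and variance $1$. Therefore
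$$|\mathbb EF_n|=\frac1n\Big|\mathbb E\Big[R_n\sum_{i\in I}\tan t_i\Big]\Big|\le\frac{V\sqrt{|I|}}n.\tag{6}$$

Let $x=\sqrt{|I|}\ge1$. We use (5) for $n\le x$ and (6) for $n>x$. Over odd $n$,
$$\sum_{n\le x}\frac1n\le1+\frac12\ln x,\qquad\sum_{n>x}\frac1{n^2}\le\sum_{n>x}\frac1{n^2-1}\le\frac3{4x}.$$
Since $\sqrt{q(1-q)}\le\frac12$, (4) now gives $|\dot q|\le\frac{\ln|I|}\pi\sqrt{q(1-q)}+1+\frac5\pi$. $\square$

It remains to integrate this inequality. Let $\varrho=\ln|I|/(2\pi)$, $D=|q(\epsilon)-q(0)|$, and
$$\Psi(x)=\int_0^x\frac{ds}{\varrho\sqrt{1-s^2}+3},\qquad|x|\le1.$$
By Lemma A.1, $\Psi(2q-1)$ changes by at most $2\epsilon$ along the path. The integrand is even and nondecreasing in $|s|$, so its integral over any interval of length $2D$ is at least $2\Psi(D)$. Hence $\Psi(D)\le\epsilon$.

The function $X(\tau)=\sin(\min\{\varrho\tau,\pi/2\})+3\tau$ satisfies $\dot X\ge\varrho\sqrt{1-X^2}+3$ as long as $X\le1$. So either $X(\epsilon)>1\ge D$, or $\Psi(X(\epsilon))\ge\epsilon\ge\Psi(D)$. In both cases $D\le X(\epsilon)=s_{|I|}(\epsilon)+3\epsilon$. Maximizing over $I$ gives the upper bound on $\omega_K(\epsilon)$. $\square$

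### A.2. Proof of Theorem 1: Lower Bound

Split the contributors into *teams*, and give each team $J$ an ordered list of $|J|$ *items*. A coalition $C$ *unlocks* the first $|C\cap J|$ items of each team $J$. Let $U(C)$ be the set of items it unlocks.

**Lemma A.2 (Flat Limit).** *Let $H,H'$ be $\epsilon$-close matrices and $b\ne0$ a vector, all indexed by the items. There are $\epsilon$-instances with one point per contributor whose games $v,v'$ converge to*
$$C\mapsto b_{U(C)}^\top H_{U(C)}^{-1}b_{U(C)}\qquad\text{and}\qquad C\mapsto b_{U(C)}^\top(H'_{U(C)})^{-1}b_{U(C)}.$$

*Proof.* For $h>0$, let $W$ be block diagonal, with the Vandermonde block $\big((jh)^{k-1}\big)_{j,k\le|J|}$ for each team $J$. Its rows are contributors and its columns are items. Since $W$ is invertible, $\Theta=WHW^\top$, $\Theta'=WH'W^\top$ and $y=Wb$ form an $\epsilon$-instance. We have
$$v(C)=(W_Cb)^\top(W_CHW_C^\top)^{-1}W_Cb,$$
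which is unchanged when $W_C$ is multiplied on the left by an invertible matrix.

Any $r$ rows of one block have the form $[V_1D_1,\ V_2D_2]$. Here $V_1,V_2$ do not depend on $h$, $V_1$ is an invertible Vandermonde matrix, $D_1=\operatorname{diag}(1,\dots,h^{r-1})$, and $D_2=\operatorname{diag}(h^r,h^{r+1},\dots)$. Multiplying by $(V_1D_1)^{-1}$ gives a matrix that tends to $[I_r,\ 0]$ as $h\to0$. This proves the claim for $v$, and the same argument applies to $v'$. $\square$

The quantities we bound are continuous in the games wherever their denominators are positive. We may therefore work with the limit games, which we still call $v$ and $v'$. An item is *blank* if its label is $0$ and its rows in $H$ and $H'$ are those of the identity. Blank items affect neither game.

**The construction.** Let $N=\lfloor\sqrt{K/2}\rfloor$ and $\gamma=\epsilon/\pi$. Form two teams $J_+$ and $J_-$ of size $N^2$, and put any remaining contributors in a third team. For $1\le a\le N$, let $(a,\pm)$ be the item at position $a^2$ in the list of $J_\pm$. All other items are blank. Identify the $2N$ nonblank coordinates with $\mathbb C^N$, taking $(a,+)$ and $(a,-)$ as the real and imaginary parts of coordinate $a$.

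Let $L$ be the $N\times N$ lower triangular Toeplitz matrix of Taylor coefficients of $(1-\zeta)^{\mathrm i\gamma}$, viewed as a real $2N\times2N$ matrix. Set
$$H=I,\qquad H'=LL^\top.$$
The matrices $L^{\pm1}$ are compressions of multiplication by $(1-\zeta)^{\pm\mathrm i\gamma}$ on the Hardy space of the unit disc. On the disc $|\arg(1-\zeta)|<\pi/2$, so $\|L^{\pm1}\|_2\le e^{\gamma\pi/2}=e^{\epsilon/2}$. Thus $H$ and $H'$ are $\epsilon$-close.

The Taylor coefficients are $l_0=1$ and $l_k=\prod_{j=1}^k(j-1-\mathrm i\gamma)/j$, so $|l_k|\le\gamma$ for $k\ge1$. The section $L_r$ on any $r$ consecutive complex coordinates therefore satisfies
$$\|L_r-I\|_2\le\gamma r.\tag{7}$$

For an angle $\alpha$ to be chosen, let $b$ consist of the first $N$ coefficients of $e^{\mathrm i\alpha}(1-\zeta)^{-3/2}$:
$$b_a=e^{\mathrm i\alpha}\prod_{j=1}^{a-1}\Big(1+\frac1{2j}\Big),\qquad\beta_a:=|b_a|^2=a\prod_{j=1}^{a-1}\Big(1+\frac1{4j(j+1)}\Big)\in[a,2a].$$
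Then $z=L^{-1}b$ consists of the coefficients of $e^{\mathrm i\alpha}(1-\zeta)^{-3/2-\mathrm i\gamma}$, so
$$z_a=b_a\prod_{j=1}^{a-1}\Big(1+\frac{\mathrm i\gamma}{j+1/2}\Big)=b_a\,e^{\mathrm i\gamma\ln a}\,(1+O(\gamma)).\tag{8}$$

In a uniformly random order, let $\Delta_a$ and $\Delta_a'$ be the marginal contributions to $v$ and $v'$ of the contributor who unlocks $(a,+)$. All other members of $J_+$ contribute $0$ to both games.

**Lemma A.3.** *We have $\Delta_a=\beta_a\cos^2\alpha$ and*
$$\mathbb E\big|\Delta'_a-\beta_a\cos^2(\alpha+\gamma\ln a)\big|=O(\gamma a).$$

*Proof.* The first claim holds because $H=I$. Let $v'(a,c)$ be the value of $v'$ when $a$ nonblank items of $J_+$ and $c$ of $J_-$ are unlocked. It is the squared norm of the projection of $z$ onto the span of the corresponding rows of $L$.

Put $s=\min\{a,c\}$ and $r=|a-c|$. The first $s$ pairs of rows span the first $s$ complex coordinates. Modulo these coordinates, the other $r$ rows are rows of $L_r$ on the window $s+1,\dots,s+r$. Let $Q$ project onto their span, and let $Q_0$ project onto the span of the corresponding rows of the identity.

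If $x$ is in the range of $Q_0$, then $L_r^\top x$ is in the range of $Q$. The two projections have equal rank, so (7) gives
$$\|Q-Q_0\|_2=\|(I-Q)Q_0\|_2\le\gamma r.$$
By (8), the squared norm of $z$ on the window is $O(|a^2-c^2|)$. Hence
$$v'(a,c)=\sum_{j\le a}(\operatorname{Re}z_j)^2+\sum_{j\le c}(\operatorname{Im}z_j)^2+O\big(\gamma\,|a-c|\,|a^2-c^2|\big).\tag{9}$$

Let $X$ count the members of $J_-$ who arrive before $(a,+)$ is unlocked. Then $\Delta'_a=v'(a,c)-v'(a-1,c)$ with $c=\lfloor\sqrt X\rfloor$. With $n=N^2$ and $k=a^2$, the variable $X$ is beta-binomial with $n$ trials and parameters $(k,n+1-k)$. Thus
$$\mathbb EX=\frac{nk}{n+1},\qquad\operatorname{Var}X=\frac{nk(n+1-k)(2n+1)}{(n+1)^2(n+2)}\le2k.$$
So $Y=2+|X-a^2|/a$ has $\mathbb EY^2=O(1)$.

We have $|\sqrt X-a|\le|X-a^2|/a$ and $0\le X-c^2\le2\sqrt X$. For $\tilde a\in\{a-1,a\}$, these give $|\tilde a-c|\le Y$ and $|\tilde a^2-c^2|\le3aY$. Then (9) yields $\Delta'_a=(\operatorname{Re}z_a)^2+O(\gamma aY^2)$, and (8) completes the proof. $\square$

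The totals are $v([K])=\sum_a\beta_a$ and $v'([K])=\|z\|^2=(1+O(\gamma))\sum_a\beta_a$. Also $\sum_a\beta_a\ln(N/a)=O(\sum_a\beta_a)$ and $\ln N=\frac12\ln K+O(1)$. With $\theta=\epsilon\ln K/(2\pi)$, Lemma A.3 therefore gives
$$p(J_+)=\cos^2\alpha,\qquad p'(J_+)=\cos^2(\alpha+\theta)+O(\epsilon).$$
If $\theta\le\pi/2$, take $\alpha=\pi/4-\theta/2$. The difference is then $\sin\theta+O(\epsilon)$. If $\theta>\pi/2$, use the construction with the smaller parameter $\pi^2/\ln K$ in place of $\epsilon$. $\square$

### A.3. Proof of Theorem 2

All three rules are linear, so we must estimate $\|\psi(g-g')\|_1/G$. For bounded $K$, the lower bounds follow from $\Theta=I$, $\Theta'=e^\epsilon I$ and $y=e_1$. In the lower bounds below we may therefore take $K$ large.

**Shapley, upper bound.** We use the path of Appendix A.1, along which $g\le e^{1/2}G$. Fix an order and number the contributors by arrival. Let $v_t,m_t,g_t$ refer to the first $t$ of them. Then
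$$g_t-g_{t-1}=\frac{\sqrt{v_t}-\sqrt{v_{t-1}}}{\sqrt{m_t}}-\xi_tg_{t-1},\qquad\xi_t=1-\sqrt{m_{t-1}/m_t}.\tag{10}$$
In a random order, the last of the first $t$ contributors is uniform among them. So $\mathbb E\xi_t\le\mathbb E[1-m_{t-1}/m_t]=1/t$. Summing (10), the quantity
$$Z=\sum_t\frac{\sqrt{v_t}-\sqrt{v_{t-1}}}{\sqrt{m_t}}=g_K+\sum_t\xi_tg_{t-1}$$
satisfies $\mathbb EZ=O(G\ln K)$ and $\sum_t|g_t-g_{t-1}|\le2Z$. Hence both $\|\phi(g)\|_1$ and $\|\phi(g')\|_1$ are $O(G\ln K)$.

Next, let $\Lambda=1+\lceil\log_2K\rceil$. We claim that for every order and every $t$,
$$\sum_{s\le t}|\dot v_s-\dot v_{s-1}|\le\Lambda v_t.\tag{11}$$
By (3), the left side equals $\sum_{s\le t}\sigma_sM_{ss}+2\sum_{r<s\le t}\sigma_sM_{sr}$ for suitable signs $\sigma_s$. The first sum is at most $v_t$. For the second, halve $\{1,\dots,t\}$ recursively. Each pair $r<s$ is separated by exactly one split, into a left part $P$ and a right part $P'$. That split contributes
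$$2\Big\langle\sum_{s\in P'}\sigma_sd_s,\ B\sum_{r\in P}d_r\Big\rangle\le\sum_{s\in P\cup P'}\|d_s\|^2.$$
Each level of the recursion thus contributes at most $v_t$, which proves (11).

Put $\mu_t=1/(2\sqrt{v_tm_t})$ when $v_t>0$, and extend $\mu$ as a constant to the earlier indices. At those indices $v_t$ vanishes along the whole path. The sequence $\mu_t$ is nonincreasing, $\dot g_t=\mu_t\dot v_t$, and $|\dot v_t|\le v_t$. Summation by parts and (11) give
$$\begin{aligned}\sum_t|\dot g_t-\dot g_{t-1}|&\le\sum_t\mu_t|\dot v_t-\dot v_{t-1}|+\sum_t(\mu_{t-1}-\mu_t)v_{t-1}\\&\le(\Lambda+1)\sum_t\mu_t(v_t-v_{t-1})\ \le\ (\Lambda+1)Z.\end{aligned}$$
Taking expectations and integrating over $\tau$ yields $\|\phi(g-g')\|_1=O(\epsilon G\ln^2K)$.

**Shapley, lower bound.** Since $\Gamma$ is nondecreasing in $\epsilon$, it suffices to treat $\epsilon\le1/\ln K$. Use the construction of Appendix A.2 with $\alpha=\pi/4$, so that $m_C=|C|$. A coalition that unlocks $a$ and $c$ nonblank items of the two teams has $v(C)\le a^2+c^2\le|C|$. Hence $G\le1$.

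Let $t(a)\ge a^2$ be the position at which $(a,+)$ is unlocked, and put
$$D_a=\big(\sqrt{v_{t(a)}}+\sqrt{v_{t(a)-1}}\big)\sqrt{t(a)}.$$
By (1), the terms $\xi_tg_{t-1}$ in (10) differ between the two games by $O(\epsilon/t)$. Therefore
$$\sum_{i\in J_+}\phi_i(g-g')=\sum_{a\le N}\mathbb E\Big[\frac{\Delta_a}{D_a}-\frac{\Delta'_a}{D'_a}\Big]+O(\epsilon\ln K).\tag{12}$$

We have $a^2/4\le v_{t(a)}\le t(a)$, so $a^2/2\le D_a\le2t(a)$. Since $\mathbb E\,t(a)=a^2(K+1)/(N^2+1)\le4a^2$, Jensen's inequality gives $\mathbb E[1/D_a]\ge1/(8a^2)$. Also $e^{-\epsilon/2}\le D'_a/D_a\le e^{\epsilon/2}$ by (1). Finally, $\gamma\ln a\le\pi/4$, so
$$\cos^2\frac\pi4-\cos^2\Big(\frac\pi4+\gamma\ln a\Big)=\frac12\sin(2\gamma\ln a)\ge\frac{2\gamma\ln a}\pi.$$
Write the summand in (12) as $(\Delta_a-\Delta'_a)/D'_a+\Delta_a(1/D_a-1/D'_a)$. By Lemma A.3, its mean is at least $\Omega(\epsilon\ln a/a)-O(\epsilon/a)$. So (12) is at least $\Omega(\epsilon\ln^2K)-O(\epsilon\ln K)$, which is $\Omega(\epsilon\ln^2K)$ for large $K$.

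**Banzhaf and LOO, upper bounds.** By (1), $u=g-g'$ satisfies $\|u\|_\infty\le\epsilon G$. Each LOO value of $u$ is thus at most $2\epsilon G$ in absolute value. The Banzhaf values are twice the degree-one Fourier coefficients of $u$ on the Boolean cube. By Bessel's inequality their $\ell_2$ norm is at most $2\epsilon G$, so their $\ell_1$ norm is at most $2\epsilon G\sqrt K$.

**Banzhaf and LOO, lower bounds.** Take three teams $J_0,J_+,J_-$ of size $n=\lfloor K/3\rfloor\ge2$, and put any remaining contributors in a fourth. There are three nonblank items:

- Item $0$ is at position $\lceil n/4\rceil$ in the list of $J_0$.
- Items $+$ and $-$ are at position $k$ in the lists of $J_+$ and $J_-$, where $k=\lceil n/2\rceil$ for Banzhaf and $k=n$ for LOO.

Let $\delta=\epsilon/6$, $E=(e_+-e_-)e_0^\top$ and $L_\pm=I\pm\delta E$. For a parameter $\eta\in(0,1]$, set
$$H=L_+L_+^\top,\qquad H'=L_-L_-^\top,\qquad b=(b_0,b_+,b_-)=(1,\eta,\eta).$$
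Since $E^2=0$, the matrix $L_+^{-1}L_-=I-2\delta E$ and its inverse have norm at most $1+3\delta\le e^{\epsilon/2}$. So $H$ and $H'$ are $\epsilon$-close.

Let $\mathbf 1_\pm$ indicate that item $\pm$ is unlocked. On coalitions that unlock item $0$,
$$v=1+(\eta-\delta)^2\mathbf 1_++(\eta+\delta)^2\mathbf 1_-,\qquad v'=1+(\eta+\delta)^2\mathbf 1_++(\eta-\delta)^2\mathbf 1_-.\tag{13}$$
Every coalition used by LOO unlocks item $0$. The random coalition defining any Banzhaf value does so except with probability $O(e^{-\Omega(K)})$.

Take $\eta=1$. Then $v=O(1)$, and $v(C)=0$ for $|C|<n/4$, so $G=O(K^{-1/2})$. Where (13) holds,
$$g-g'=\chi\,\frac{\mathbf 1_--\mathbf 1_+}{\sqrt{|C|}},\qquad\chi=\sqrt{1+(1+\delta)^2}-\sqrt{1+(1-\delta)^2}\asymp\epsilon.$$
For LOO, each $i\in J_-$ has value $\chi/\sqrt{K-1}$ in this game. These values sum to $\Omega(\epsilon\sqrt K)$, which is $\Omega(\epsilon KG)$.

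For Banzhaf, each $i\in J_-$ unlocks item $-$ with probability $\asymp K^{-1/2}$. Where (13) holds, its marginal contribution to $g-g'$ is $\chi/\sqrt{|C|+1}$ if it does so and $0$ otherwise, up to an error $O(\epsilon K^{-3/2})$. Elsewhere the contribution is $O(\epsilon G)$. Its value is therefore $\Omega(\epsilon/K)$ for large $K$. These values sum to $\Omega(\epsilon)$, which is $\Omega(\epsilon\sqrt KG)$. $\square$

### A.4. Proof of Proposition 1

Take $\eta=\delta$ in (13), so that $v=1+4\delta^2\mathbf 1_-$ and $v'=1+4\delta^2\mathbf 1_+$ whenever item $0$ is unlocked. The LOO vectors are nonzero and are supported on $J_-$ and $J_+$ respectively. Their normalizations are at distance $1$.

Both games are $O(1)$ everywhere. So, up to an $\ell_1$ error $O(e^{-\Omega(K)})$, the Banzhaf vectors are also supported on $J_-$ and $J_+$, and each has total mass $\asymp\epsilon^2\sqrt K$. Dividing by the total mass gives the claim. $\square$

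### A.5. Proof of Proposition 2

The NTK has the form $\|x\|\|x'\|\,k(\cos\angle(x,x'))$, where $k$ is given by the arc-cosine recursion (Bietti & Mairal, 2019). The recursion builds $k$ from sums, products and compositions of power series with nonnegative coefficients, and its linear coefficient is positive. Thus $k$ is smooth near $0$, with $k(0)\ge0$, $k'(0)>0$ and $\lambda:=k(1)-k(0)>0$.

Diagonalize the given matrices simultaneously, as $\Theta=UU^\top$ and $\Theta'=UD^2U^\top$. Here $D$ is diagonal with entries in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Let $u_j$ be row $j$ of $U$. Fix $s>0$ and a vector $\sigma\in\{\pm1\}^{2r}$ with sum $0$. Replace each point $j$ by the $2r$ inputs
$$x_{j,c}=\big(\sigma_c\sqrt{s/r}\,u_j,\ e_{j,c}\big),\qquad1\le c\le2r,$$
with residual labels $\sigma_cy_j$, where the $e_{j,c}$ are distinct standard basis vectors. The second model multiplies the first block of coordinates by $D$.

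Let $r\to\infty$, with constants now depending on the instance, the depth and $s$. The input norms are $1+O(1/r)$, and distinct inputs have inner products $O(1/r)$. Let $\rho$ be the vector of input norms. Expanding $k$ at $0$ shows that the NTK matrix is
$$k(0)\rho\rho^\top+k'(0)\frac sr\,\Theta\otimes\sigma\sigma^\top+\lambda I+R.$$
The remainder $R$ has diagonal entries $O(1/r)$ and off-diagonal entries $O(1/r^2)$, so $\|R\|_2=O(1/r)$.

Since $\|\rho-\mathbf 1\|=O(r^{-1/2})$, every vector $x$ satisfies
$$|(\rho^\top x)^2-(\mathbf 1^\top x)^2|=O(r^{-1/2})\big((\mathbf 1^\top x)^2+\|x\|^2\big).$$
The NTK matrix is therefore $o(1)$-close to
$$\bar\Theta=k(0)\mathbf 1\mathbf 1^\top+k'(0)\frac sr\,\Theta\otimes\sigma\sigma^\top+\lambda I.$$
The same holds for the second model with $\Theta'$ in place of $\Theta$. The matrices $\bar\Theta$ and $\bar\Theta'$ are $\epsilon$-close and are at least $\lambda I$. This proves properties 1–3.

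Because $\sigma\perp\mathbf 1$, the complexity of $C$ under $\bar\Theta$ is
$$2r\,y_C^\top\big(2k'(0)s\,\Theta_C+\lambda I\big)^{-1}y_C.$$
After multiplication by $k'(0)s/r$, this tends to $v(C)$ as $s\to\infty$, and likewise for $v'$. Letting $s\to\infty$, with $r$ large enough for each $s$, proves property 4. $\square$

### A.6. Proof of Proposition 3

Shares do not depend on the scale of the labels. We may therefore assume that the vectors $w$ and $\tilde w$ of Appendix A.1 are unit vectors, and they make the angle $\vartheta$. For every order, $d_i$ and $\tilde d_i$ are their projections onto the same mutually orthogonal subspaces. By Cauchy–Schwarz,
$$\sum_i\big|\|d_i\|^2-\|\tilde d_i\|^2\big|=\sum_i\big|\langle d_i-\tilde d_i,\ d_i+\tilde d_i\rangle\big|\le\|w-\tilde w\|\,\|w+\tilde w\|=2\sin\vartheta.$$
Averaging over orders completes the proof. $\square$
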